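# Approximating the Optimal Suppression of an Endemic State in Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how to spend a curing budget that is too small to eradicate an epidemic. The spread follows the mean-field susceptible-infected-susceptible model on a strongly connected network, and the cost is linear in the curing rates. For $\alpha,\gamma\ge1$, an $(\alpha,\gamma)$-approximation spends at most $\alpha$ times the budget and leaves at most $\gamma$ times the optimal endemic infection. We compute one in polynomial time on directed networks when $1/\alpha+1/\gamma<1$, and on undirected networks with uniform prices when $1/\alpha+1/(4\gamma)<1$. Under the Small Set Expansion Hypothesis, each task is NP-hard when its inequality is strictly reversed, even on unweighted graphs. Under this hypothesis, the least cost of reaching a prescribed endemic level on an undirected graph therefore has approximation threshold exactly $4/3$. The exact problem is NP-hard without any hypothesis. On undirected networks with uniform prices, a distributed algorithm attains the factor $4/3$ up to additive errors, using four network-wide sums and a number of local rounds that depends only on the accuracy.**

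***Index Terms*—epidemic control, approximation algorithms, computational complexity, distributed optimization.**

## I. Introduction

In the networked susceptible-infected-susceptible (SIS) model, the sign of one eigenvalue decides whether an infection dies out [1], [2]. The cheapest way to eradicate an epidemic can therefore be found by convex optimization [3], and even by a simple distributed iteration [4]. When eradication is unaffordable, the relevant objective is the size of the endemic state. Minimizing it is a nonconvex problem. This paper asks how well that problem can be solved in polynomial time.

*Related works:* Gourdin, Omic and Van Mieghem [5] studied the problem on unweighted undirected graphs and computed local minima; see also the survey [6]. Chen et al. [7] treated it by a degree-based approximation and simulated annealing. Mai, Battou and Mills [4] posed it for weighted directed networks as their Problem 3. They obtained upper and lower bounds from matrix balancing, and these coincide only under a regularity condition on the weighted out-degrees. Mai, La and Battou [8] minimized investment plus infection losses in a model that also has baseline recovery and external attacks. Their convex relaxations are shown to be exact when infection losses are large enough. Submodular minimization and approximation algorithms have been applied to other control problems, for stochastic SIS processes [9], [10]. We know of no earlier constant-factor guarantee or hardness result for the problem of [4], [5].

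*Our contributions:* We allow the budget to be exceeded by a factor $\alpha\ge1$ and the optimal infection by a factor $\gamma\ge1$. Call a network *balanced* if each node has equal price-weighted incoming and outgoing infection rates. Undirected networks with uniform prices are balanced. For linear curing costs, we obtain the following classification, where SSEH is the Small Set Expansion Hypothesis [11].

| Networks | Polynomial time (Theorem 1) | NP-hard under SSEH (Theorem 3) |
|---|---|---|
| Directed | $1/\alpha+1/\gamma<1$ | $1/\alpha+1/\gamma>1$ |
| Undirected with uniform prices, or balanced | $1/\alpha+1/(4\gamma)<1$ | $1/\alpha+1/(4\gamma)>1$ |

Only the two boundary curves are left undecided. In particular, on a balanced network, $4/3+\epsilon$ times the budget suffices to match the global optimum. Under SSEH and $\mathrm P\ne\mathrm{NP}$, no smaller constant than $4/3$ suffices, and no constant at all suffices on directed networks. We also prove three results that need no hypothesis:

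- The exact problem is NP-hard on unweighted undirected graphs (Theorem 4).
- Cost plus infection losses can be minimized within a factor $1+\epsilon$ by one minimum cut, for arbitrary positive losses (Corollary 2).
- On balanced networks, the factor $4/3$ is attained up to additive errors by a distributed algorithm (Theorem 2).

The starting point is that the cost formula of [4], [5] becomes a directed cut function after discretization. The layered representation of labels follows [12], [13], and the rounding for directed networks is that of Hayrapetyan et al. [14] for unbalanced cuts. The conditional lower bounds start from Manurangsi's biclique theorem [15]. The constant $4/3$ comes from two new ingredients: an interpolation inequality for endemic states, and a graph construction on which the resulting bound is tight.

Section II states the problems. Sections III and IV give the algorithms and the lower bounds, and Section V gives an extremal example. The longer proofs are in the Appendix.

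*Notation and terminology:* Vector inequalities are entrywise. For $\mathbf z\ge\mathbf 0$, we write $|\mathbf z|=\sum_i z_i$, and $(s)_+=\max\{s,0\}$. Numerical inputs are rational and written in binary. In a bipartite graph, $\Gamma(P)$ is the set of neighbors of $P$, and the *density* of a subset of one side is the fraction of that side it contains.

## II. Problem Formulation and Assumptions

### A. Epidemic Model

There are $N\ge2$ nodes. Node $j$ infects node $i$ at rate $\beta_{ij}\ge0$, and node $i$ is cured at rate $\delta_i$. The infection probabilities satisfy

$$\frac{\mathrm dp_i}{\mathrm d\tau}=(1-p_i)\sum_j\beta_{ij}p_j-\delta_ip_i. \tag{1}$$

*Assumption 1:* The matrix $B=[\beta_{ij}]$ is irreducible and has zero diagonal. Any profile $\boldsymbol\delta\ge\mathbf 0$ may be chosen, at cost $U(\boldsymbol\delta)=\sum_iw_i\delta_i$, where the prices $w_i$ are positive.

This is the setting of [4]. In particular, individual curing rates have no positive baseline and no cap.

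Let $\lambda_c$ be the largest real part of an eigenvalue of $B-\mathrm{diag}(\boldsymbol\delta)$. We use the following threshold theorem [1], [16]. If $\lambda_c\le0$, then $\mathbf 0$ is the only equilibrium in $[0,1]^N$ and attracts every state. If $\lambda_c>0$, there is exactly one other equilibrium, which is positive and attracts every nonzero state. We write $\mathbf v(\boldsymbol\delta)$ for the attracting equilibrium and call $|\mathbf v(\boldsymbol\delta)|$ the *damage*.

Put $b_{ij}=w_i\beta_{ij}$ and $W=\sum_{i,j}b_{ij}$, and let $b_{\min}$ be the smallest positive $b_{ij}$. The network is *balanced* if

$$c_i:=\sum_jb_{ij}=\sum_jb_{ji}\quad\text{for all }i.$$

It is *unweighted* if $\beta_{ij}\in\{0,1\}$ and $w_i=1$ for all $i,j$.

### B. Problem Statements

*Problem 1:* (Damage Minimization) Given $C>0$, find a profile attaining

$$\Delta(C):=\inf\{|\mathbf v(\boldsymbol\delta)|: U(\boldsymbol\delta)\le C\}.$$

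*Problem 2:* (Least Cost for a Target) Given $D\in(0,N)$, minimize $U(\boldsymbol\delta)$ subject to $|\mathbf v(\boldsymbol\delta)|\le D$.

*Problem 3:* (Total Loss) Given $\mathbf a>\mathbf 0$, minimize $U(\boldsymbol\delta)+\mathbf a^{\mathsf T}\mathbf v(\boldsymbol\delta)$.

The first two are problems (5) and (18) of [4]. An *$(\alpha,\gamma)$-approximation* for Problem 1 is a profile with cost at most $\alpha C$ and damage at most $\gamma\Delta(C)$. A pair $(C,D)$ is *achievable* if some profile has cost at most $C$ and damage at most $D$.

As in [4], [5], we take the endemic state as the variable. For $\mathbf z\in(0,1]^N$, define

$$I(\mathbf z)=\sum_{i,j}b_{ij}\,z_j\Big(\frac1{z_i}-1\Big). \tag{2}$$

Every term of this sum is nonnegative.

*Lemma 1:*

(a) For $\mathbf z\in(0,1]^N$, the profile $\delta_i=(1/z_i-1)(B\mathbf z)_i$ costs $I(\mathbf z)$ and has $\mathbf v(\boldsymbol\delta)=\mathbf z$.

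(b) The profile $\delta_i=(B\mathbf z)_i/z_i$ has zero damage and costs at most $I(\mathbf z)+W\max_iz_i$.

(c) For every $\boldsymbol\delta$ and $\zeta\in(0,1)$, there is $\mathbf z\in(0,1]^N$ with $I(\mathbf z)\le U(\boldsymbol\delta)$ and $\max_i z_i\ge\zeta$, such that $\mathbf z=\mathbf v(\boldsymbol\delta)$ or $\max_iz_i=\zeta$.

*Proof:* In (a), $\mathbf z$ is a positive equilibrium. In (b), $\mathbf z$ is a positive null vector of $B-\mathrm{diag}(\boldsymbol\delta)$, so $\lambda_c=0$ by the Perron–Frobenius theorem. Both costs follow from (2).

For (c), suppose first that $\mathbf v=\mathbf v(\boldsymbol\delta)$ is positive. Then $I(\mathbf v)=U(\boldsymbol\delta)$. If $\max_iv_i<\zeta$, scale $\mathbf v$ up until its largest entry is $\zeta$, which decreases $I$. If $\mathbf v=\mathbf 0$, the Perron vector satisfies $(B\mathbf z)_i\le\delta_iz_i$ for all $i$. Scale it so that its largest entry is $\zeta$. ∎

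Hence, for $D>0$, the pair $(C,D)$ is achievable if and only if some $\mathbf z\in(0,1]^N$ has $I(\mathbf z)\le C$ and $|\mathbf z|\le D$.

## III. Main Results on Approximation

We first replace $I$ by a cut function, which has a linear relaxation. We then round the relaxation, and finally show how to distribute the computation.

### A. Discretization and Relaxation

Given $\epsilon,\zeta,\mu\in(0,1/2]$, define *levels* $\ell_0<\dots<\ell_K=1$ by

$$1/\ell_{K-1-k}-1=\zeta(1+\epsilon)^k,\qquad 0\le k<K,$$

where $K$ is the least integer for which $\ell_0\le\mu$. Then $K=O(\epsilon^{-1}\log(1/(\zeta\mu)))$. A *grid vector* is a vector whose entries are levels.

Rounding $\mathbf z\in[\mu,1]^N$ down to a grid vector $\mathbf z'$ gives $1/z_i'-1\le(1+\epsilon)(1/z_i-1)+\zeta$. Since $z_j'\le z_j\le1$, it follows that

$$I(\mathbf z')\le(1+\epsilon)I(\mathbf z)+\zeta W. \tag{3}$$

*Lemma 2:* Let $\rho=b_{\min}/(C+b_{\min})$ and $\mu=\zeta\rho^{N-1}$. If $U(\boldsymbol\delta)\le C$, then some grid vector $\mathbf z'$ satisfies $I(\mathbf z')\le(1+\epsilon)U(\boldsymbol\delta)+\zeta W$, and either $\mathbf z'\le\mathbf v(\boldsymbol\delta)$ or $\mathbf z'\le\zeta\mathbf 1$.

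*Proof:* Take $\mathbf z$ from Lemma 1(c). Each term of (2) is at most $C$, so $b_{ij}>0$ implies

$$z_i\ge\frac{b_{ij}z_j}{C+b_{ij}z_j}\ge\rho z_j.$$

Strong connectivity gives $\min_iz_i\ge\mu$. Now apply (3). ∎

Let $X=\{\mathbf x\in\mathbb R^{K+1}:1=x_0\ge x_1\ge\dots\ge x_K\ge0\}$. Put $\phi_0=\ell_0$, and for $k\ge1$ put $\phi_k=\ell_k-\ell_{k-1}$ and $\chi_k=1/\ell_{k-1}-1/\ell_k$. On $X^N$, define the convex functions

$$\hat I(\mathbf x)=\sum_{i,j}b_{ij}\sum_{h=0}^K\sum_{k=1}^K\phi_h\chi_k\,(x_{jh}-x_{ik})_+,\qquad \hat d(\mathbf x)=\sum_j\sum_{h=0}^K\phi_hx_{jh}. \tag{4}$$

For $s\in(0,1]$, the *threshold vector* $\mathbf z^s$ of $\mathbf x$ is given by $z_i^s=\max\{\ell_k:x_{ik}\ge s\}$. These vectors are totally ordered, and at most $NK+1$ of them are distinct.

*Lemma 3:* For $\mathbf x\in X^N$,

$$\hat I(\mathbf x)=\int_0^1I(\mathbf z^s)\,\mathrm ds,\qquad \hat d(\mathbf x)=\int_0^1|\mathbf z^s|\,\mathrm ds.$$

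In particular, a grid vector $\mathbf z$, encoded by $x_{ik}=1\{z_i\ge\ell_k\}$, has $\hat I=I(\mathbf z)$ and $\hat d=|\mathbf z|$.

*Proof:* Telescoping gives

$$z_j^s=\sum_h\phi_h1\{x_{jh}\ge s\},\qquad 1/z_i^s-1=\sum_k\chi_k1\{x_{ik}<s\}.$$

Substitute these into (2) and integrate. ∎

### B. Rounding

On a balanced network, $\sum_{i,j}b_{ij}\log(z_j/z_i)=0$. With $\psi(s)=s-1-\log s$, we can therefore write

$$I(\mathbf z)=\sum_{i,j}b_{ij}\psi(z_j/z_i)+\sum_jc_j(1-z_j). \tag{5}$$

The function $\psi$ is convex and nonnegative, with minimum at $1$. By (5) and Lemma 1, $W$ is then the least cost of eradication. Although $I$ is not convex, it satisfies a one-sided substitute for convexity along increasing segments.

*Lemma 4:* On a balanced network, if $\mathbf u\le\mathbf u'$ lie in $(0,1]^N$ and $t\in[0,1]$, then

$$I\big((1-t)\mathbf u+t\mathbf u'\big)\le(1-t)I(\mathbf u)+I(\mathbf u').$$

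*Proof:* Let $\mathbf y=(1-t)\mathbf u+t\mathbf u'$. Then

$$\frac{y_j}{y_i}=s_i\frac{u_j}{u_i}+(1-s_i)\frac{u_j'}{u_i'},\qquad s_i=\frac{(1-t)u_i}{y_i}\le1-t,$$

where the last inequality uses $y_i\ge u_i$. Convexity and nonnegativity give

$$\psi(y_j/y_i)\le(1-t)\psi(u_j/u_i)+\psi(u_j'/u_i').$$

The second sum in (5) is affine and nonnegative, so it obeys the same bound. ∎

From now on, $\kappa=1/4$ for the class of balanced networks and $\kappa=1$ for the class of all networks.

*Lemma 5:* Given $\mathbf x\in X^N$ and rational $\gamma\ge1$, one can find in polynomial time a vector $\mathbf z\in(0,1]^N$ with

$$|\mathbf z|\le\gamma\hat d(\mathbf x),\qquad(1-\kappa/\gamma)\,I(\mathbf z)\le\hat I(\mathbf x).$$

*Proof:* By Lemma 3, $(\hat I,\hat d)$ lies in the convex hull of the planar points $(I(\mathbf z^s),|\mathbf z^s|)$. Decrease its first coordinate until it reaches the boundary of the hull. This yields threshold vectors $\mathbf u\le\mathbf u'$ and $\theta\in[0,1]$ with

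$$(1-\theta)I(\mathbf u)+\theta I(\mathbf u')\le\hat I,\qquad(1-\theta)|\mathbf u|+\theta|\mathbf u'|=\hat d. \tag{6}$$

Note that $|\mathbf u|\le\hat d$. If $I(\mathbf u)\le\hat I$, return $\mathbf u$. Otherwise $I(\mathbf u')\le\hat I$, and if $\gamma\theta\ge1$ we return $\mathbf u'$, for which $|\mathbf u'|\le\hat d/\theta\le\gamma\hat d$.

It remains to treat $t:=\gamma\theta<1$. By (6), $(1-1/\gamma)I(\mathbf u)\le\hat I$, which settles the case $\kappa=1$.

On a balanced network, also form $\mathbf y=(1-t)\mathbf u+t\mathbf u'$. Since $1-t\le\gamma(1-\theta)$, we have $|\mathbf y|\le\gamma\hat d$. Lemma 4 and (6) give

$$\theta I(\mathbf y)+(1-2\theta+\gamma\theta^2)I(\mathbf u)\le(1-\theta)I(\mathbf u)+\theta I(\mathbf u')\le\hat I.$$

The two coefficients on the left are nonnegative, and their sum is $1-\theta+\gamma\theta^2\ge1-1/(4\gamma)$. Return the cheaper of $\mathbf y$ and $\mathbf u$. ∎

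### C. Algorithm and Guarantee

**Algorithm 1: Damage Minimization**

1. Choose a rational $\epsilon\in(0,1/2]$ with $1+3\epsilon\le\alpha(1-\kappa/\gamma)$. Set $\zeta=\min\{1/2,\epsilon C/W\}$ and $C'=(1+2\epsilon)C$. Take $\mu$ from Lemma 2.
2. Minimize $\hat I(\mathbf x)$ over $\mathbf x\in X^N$ subject to $x_{ik}=0$ whenever $\ell_k>\zeta$. If the minimum is at most $C'$, apply Lemma 1(b) to the cheapest threshold vector and stop.
3. Otherwise, minimize $\hat d(\mathbf x)$ over $\mathbf x\in X^N$ subject to $\hat I(\mathbf x)\le C'$. Round the solution by Lemma 5 and apply Lemma 1(a).

*Theorem 1:* Let Assumption 1 hold, and fix rational $\alpha,\gamma\ge1$. Algorithm 1 computes an $(\alpha,\gamma)$-approximation in deterministic polynomial time

(i) on every network, if $1/\alpha+1/\gamma<1$;

(ii) on every balanced network, if $1/\alpha+1/(4\gamma)<1$.

*Proof:* The hypothesis says that $\alpha(1-\kappa/\gamma)>1$, so $\epsilon$ exists. The number $K$ and the bit lengths of the levels are polynomial in the input size and $1/\epsilon$. Steps 2 and 3 are therefore linear programs of polynomial size.

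If the algorithm stops in Step 2, the damage is zero and the cost is at most $C'+\zeta W\le(1+3\epsilon)C\le\alpha C$.

Otherwise, no grid vector $\mathbf z'\le\zeta\mathbf 1$ has $I(\mathbf z')\le C'$. By Lemma 2, every profile with $U(\boldsymbol\delta)\le C$ then yields a grid vector $\mathbf z'\le\mathbf v(\boldsymbol\delta)$ with $I(\mathbf z')\le C'$. So the value in Step 3 is at most $\Delta(C)$. Lemma 5 gives damage at most $\gamma\Delta(C)$ and cost at most $C'/(1-\kappa/\gamma)\le\alpha C$. ∎

*Corollary 1:* For every fixed $\epsilon>0$, Problem 2 on balanced networks can be approximated within a factor $4/3+\epsilon$ in polynomial time.

*Proof:* By (5), the optimal cost lies between $b_{\min}(N-D)$ and $W$. Run Algorithm 1 with $\gamma=1$ and $\alpha$ close to $4/3$, for budgets on a fine geometric scale covering this range. The damage of each output is known exactly. Keep the cheapest output with damage at most $D$. ∎

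*Corollary 2:* Under Assumption 1, Problem 3 can be approximated within a factor $1+2\epsilon$ by one minimum cut, in time polynomial in the input size and $1/\epsilon$.

*Proof:* Let OPT be the optimal value. The profile $\mathbf 0$ has total loss $C:=|\mathbf a|$, so only profiles of cost at most $C$ matter.

We claim that $\mathrm{OPT}\ge m_0:=\frac12\min\{b_{\min},\min_ia_i\}$. This is clear for a profile with some $v_i\ge1/2$. For any other profile, Lemma 1(c) gives $\mathbf z\le\frac12\mathbf 1$ with $I(\mathbf z)\le U(\boldsymbol\delta)$. A node with the smallest $z_i$ contributes at least $b_{\min}/2$ to (2), proving the claim.

With $\zeta=\epsilon m_0/(W+C)$, Lemma 2 shows that the minimum of $I(\mathbf z)+\mathbf a^{\mathsf T}\mathbf z$ over grid vectors is at most $(1+2\epsilon)\mathrm{OPT}$. By (4), this objective is a directed cut function of the binary variables $x_{ik}$ plus a linear term. Arcs of infinite capacity enforce the constraints defining $X$. ∎

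### D. Distributed Algorithm for Balanced Networks

Suppose that every node knows $C$, an accuracy $\eta\in(0,1/2]$, its own price, and the weights $b_{ij}$ of its incident edges. Nodes compute with real numbers and exchange messages with their in- and out-neighbors. As in [4], they can also compute network-wide sums. A spanning tree does this in time proportional to the diameter.

**Algorithm 2: Distributed Damage Minimization**

1. Obtain $W$ and $N$ by one sum. Use the levels with $\epsilon=\zeta=\mu=\eta$, and set $J=\lceil\eta^{-2}\rceil$ and $T=\lceil K\eta^{-4}\rceil$.
2. For all $\lambda\in\{m\eta W/N:m=0,\dots,J\}$ in parallel, start anywhere in $X^N$ and perform $T$ rounds of
$$\mathbf x_i\leftarrow\Pi_X\big(\mathbf x_i-\sqrt{K/T}\,\mathbf g_i/L_i\big),\qquad L_i=4c_i/\eta+\lambda.$$
Here $\Pi_X$ is Euclidean projection, and $\mathbf g_i$ is node $i$'s block of a subgradient of $\hat I+\lambda\hat d$, with slope zero for $(\cdot)_+$ at $0$. Let $\mathbf x^\lambda$ be the average of the $T$ points at which subgradients were taken.
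3. Obtain all pairs $(\hat I(\mathbf x^\lambda),\hat d(\mathbf x^\lambda))$ by one sum. Choose the mixture of these pairs with least second coordinate, among those whose first coordinate is at most $C+9\eta W$. Form the same mixture of the $\mathbf x^\lambda$, and round its entries down to multiples of $1/J$.
4. Apply Lemma 5 with $\gamma=1$, followed by Lemma 1(a).

By (4), node $i$ can compute $\mathbf g_i$ from its own block and those of its neighbors.

*Theorem 2:* On a balanced network satisfying Assumption 1, with $C\le W$, Algorithm 2 returns a profile with

$$U(\boldsymbol\delta)\le\tfrac43C+18\eta W,\qquad|\mathbf v(\boldsymbol\delta)|\le\Delta(C)+9\eta N.$$

It uses four network-wide sums and $O(\eta^{-5}\log(1/\eta))$ local rounds. Each message contains $O(\eta^{-3}\log(1/\eta))$ numbers. The implied constants are absolute.

*Proof:* See Appendix A. ∎

The number of local rounds is thus independent of the size, the diameter and the infection rates of the network.

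## IV. Main Results on Hardness

The expansion of a small vertex set in a regular weighted graph is the fraction of its weighted degree that leaves the set. SSEH [11] asserts that for every $\eta>0$ there is $\sigma>0$ for which the following two cases are NP-hard to distinguish: some set containing a fraction $\sigma$ of the vertices has expansion at most $\eta$, or every such set has expansion at least $1-\eta$. We use only one consequence of this hypothesis.

*Fact 1 ([15, Lemma 9]):* Assume SSEH. For every $\sigma>0$, it is NP-hard to distinguish bipartite graphs with $n$ vertices on each side that contain $K_{(1/2-\sigma)n,(1/2-\sigma)n}$ from those that contain no $K_{\sigma n,\sigma n}$.

*Theorem 3:* Assume SSEH, and fix $\alpha,\gamma\ge1$. It is NP-hard to distinguish instances in which $(C,D)$ is achievable from those in which $(\alpha C,\gamma D)$ is not achievable

(i) on unweighted strongly connected digraphs, if $1/\alpha+1/\gamma>1$;

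(ii) on unweighted connected undirected graphs, if $1/\alpha+1/(4\gamma)>1$.

In each case, computing an $(\alpha,\gamma)$-approximation is NP-hard.

*Proof:* The two reductions are in Appendices B–D. For the last assertion, we must be able to evaluate the damage of a given profile. The vector $\mathbf q=\mathbf 1-\mathbf v(\boldsymbol\delta)$ is the least nonnegative solution of

$$q_i=\frac{\delta_i+\sum_j\beta_{ij}q_iq_j}{\delta_i+\sum_j\beta_{ij}}.$$

Each right side is a polynomial with nonnegative coefficients summing to one. The least solution of such a system can be approximated within $2^{-m}$ in time polynomial in $m$ and the input size [17]. Apply the reductions with a slightly larger $\gamma$. The damage of an $(\alpha,\gamma)$-approximation then distinguishes the two cases. ∎

*Remark 1:* Assume SSEH and $\mathrm P\neq\mathrm{NP}$. Taking $\gamma=1$ shows that the constant in Corollary 1 is optimal, and that Problem 2 has no constant-factor approximation on directed networks. Taking $\alpha=1$ shows that Problem 1, with the budget respected exactly, has no constant-factor approximation even on undirected graphs.

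Hardness of the exact problem needs no hypothesis.

*Theorem 4:* Deciding whether $(C,D)$ is achievable is NP-hard on unweighted connected undirected graphs.

*Proof:* See Appendix E. ∎

## V. An Extremal Example

The factor $4/3$ also measures the nonconvexity of the problem, independently of SSEH. Apply the construction of Appendix D to a complete bipartite graph, and measure cost and damage in the units $nM^2$ and $nM$ used there.

Up to $O(\epsilon)$, estimate (8) gives two profiles. Leaving all cliques infected has cost $1/2$ and damage $1$. Suppressing all cliques has cost $1$ and damage $0$. Their average has cost $3/4$ and damage $1/2$. Yet the lower bound in Appendix D shows that a single profile with damage at most $1/2+3\epsilon$ costs $1-O(\epsilon)$.

The Lagrangian lower bound for Problem 2 is at most the cost of any such average. It can therefore fall short of the optimum by a factor arbitrarily close to $4/3$ on unweighted undirected graphs.

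## Appendix

### A. Proof of Theorem 2

Here $K=O(\eta^{-1}\log(1/\eta))$ and $1/\ell_0\le2/\eta$.

Take a profile of cost at most $C$ and damage at most $\Delta(C)+\eta$. Apply Lemma 1(c) with $\zeta=\eta$, and raise all entries below $\eta$ to $\eta$. This moves every ratio $z_j/z_i$ toward $1$, so by (5) it does not increase $I$. Rounding down and using (3), we obtain a grid vector $\mathbf z^\circ$ with

$$I(\mathbf z^\circ)\le C+2\eta W,\qquad|\mathbf z^\circ|\le\Delta(C)+3\eta N.$$

Let $\mathbf x^\circ$ be its encoding.

Since $\sum_h\phi_h=1$ and $\sum_k\chi_k\le2/\eta$, we have $\|\mathbf g_i\|_2\le\|\mathbf g_i\|_1\le L_i$. Moreover, $\sum_iL_i\le6W/\eta$, and $X$ has diameter $\sqrt K$. Expanding $\|\mathbf x_i-\mathbf x_i^\circ\|_2^2$ after each projected step and telescoping gives

$$\sum_{t=1}^T\mathbf g_i(t)^{\mathsf T}(\mathbf x_i(t)-\mathbf x_i^\circ)\le L_i\sqrt{KT}.$$

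Sum over $i$ and use convexity. The value of $\hat I+\lambda\hat d$ at $\mathbf x^\lambda$ then exceeds its value at $\mathbf x^\circ$ by at most $\sqrt{K/T}\sum_iL_i\le6\eta W$.

For any real $\lambda\in[0,W/(\eta N)]$, the nearest value $\lambda'$ used in Step 2 therefore satisfies

$$\hat I(\mathbf x^{\lambda'})-I(\mathbf z^\circ)+\lambda\big(\hat d(\mathbf x^{\lambda'})-|\mathbf z^\circ|\big)\le7\eta W.$$

By the minimax theorem, one mixture of the pairs in Step 3 satisfies this inequality for all these $\lambda$ at once. At $\lambda=0$, we see that its first coordinate is at most $C+9\eta W$. At $\lambda=W/(\eta N)$, we see that its second coordinate is at most

$$|\mathbf z^\circ|+(1+9\eta)\eta N\le\Delta(C)+9\eta N.$$

The mixture chosen in Step 3 obeys the same two bounds. By convexity, so does the corresponding point of $X^N$. Rounding it down does not increase $\hat d$, and it increases $\hat I$ by at most $\sum_i4c_i/(\eta J)\le4\eta W$. Lemma 5 now gives the stated guarantees.

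The rounded point has at most $J$ threshold vectors, and one sum evaluates all of them. A last sum evaluates $I(\mathbf y)$ in Lemma 5. ∎

### B. A Gap Problem

*Lemma 6:* Assume SSEH, and fix $\theta\in(0,1)$ and $\epsilon>0$. For a bipartite graph $H$ with sides $L,R$ of size $n$, it is NP-hard to distinguish the following cases.

- (Y) There are $P\subseteq L$ and $P'\subseteq R$, both of density within $\epsilon$ of $\theta$, with $\Gamma(P)\subseteq P'$.
- (N) Every $P\subseteq L$ of density at least $\epsilon$ has $|\Gamma(P)|\ge(1-\epsilon)n$.

*Proof:* Choose $t$ with $2^{-t}\le\epsilon/2$, and put $\sigma=\epsilon/(4t)$. Let $H_0$ be the bipartite complement of a large instance of Fact 1. The vertices of $H$ are $t$-tuples of vertices from one side of $H_0$. Two tuples are adjacent if they are adjacent in every coordinate.

In the first case of Fact 1, there are $P_0,P_0'$ of density within $2\sigma$ of $1/2$ with $\Gamma(P_0)\subseteq P_0'$. Choose an upward-closed family $\mathcal F\subseteq\{0,1\}^t$ of density within $2^{-t}$ of $\theta$. Let $P$ consist of the tuples whose pattern of membership in $P_0$ lies in $\mathcal F$, and define $P'$ likewise from $P_0'$. Upward closure gives $\Gamma(P)\subseteq P'$. Both densities are within $2^{-t}+2t\sigma\le\epsilon$ of $\theta$.

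In the second case, any two sets of density at least $\sigma$ on opposite sides of $H_0$ span an edge. We claim that sets of density at least $t\sigma$ span an edge in $H$. For each such set, at least a fraction $\sigma$ of the first coordinates have a fiber of density at least $(t-1)\sigma$. Choose two adjacent first coordinates of this kind and use induction on $t$. Applying the claim to $P$ and $R\setminus\Gamma(P)$ gives (N). ∎

In the next two subsections, $\epsilon=1/r$ for a large constant integer $r$. We may assume that $n$ is large in terms of $r$.

### C. Proof of Theorem 3(i)

Choose a rational $\theta$ with $1-1/\alpha<\theta<1/\gamma$. Put $\eta=\epsilon^5/(3n)$ and $k=\lceil\log_2(1/(\epsilon\eta))\rceil$. Build the following digraph.

- Each $x\in L$ has two *sources*, which infect each other.
- Each $y\in R$ has $r^3$ *sinks*. They are infected by both sources of every neighbor of $y$.
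- There is a directed path with nodes $0,\dots,k$. All sources and sinks infect node $0$, and node $k$ infects all sources and sinks.

This digraph is strongly connected. Set $C=2n(1-\theta+4\epsilon)$ and $D=(\theta+3\epsilon)nr^3$. The cost of node $i$ is $(1/z_i-1)(B\mathbf z)_i$.

*Case (Y).* Give value $1$ to the sources of $P$ and the sinks of $P'$. Give value $\eta$ to the other sources, $\epsilon$ to the other sinks, and $2^{-a}$ to path node $a$.

Nodes of value $1$ cost nothing. Every other source costs at most $1+\epsilon$. Since $\Gamma(P)\subseteq P'$, every other sink costs at most $(2n+1)\eta/\epsilon\le\epsilon^4$. The path costs at most $2k\le\epsilon n$. Summing gives $I(\mathbf z)\le C$. Also $|\mathbf z|\le(\theta+2\epsilon)nr^3+2n+2\le D$.

*Case (N).* Suppose that $I(\mathbf z)\le\alpha C$. For small $\epsilon$, this is at most $2n(1-2\epsilon)$. A pair of sources with mean value $\bar z_x$ costs at least $2(1-\bar z_x)$. Hence the average of the $\bar z_x$ is at least $2\epsilon$, and $P=\{x:\bar z_x\ge\epsilon\}$ has density at least $\epsilon$.

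A sink of $\Gamma(P)$ with value at most $1-\epsilon$ costs at least $2\epsilon^2$. There are thus at most $\epsilon nr^3$ such sinks. By (N),

$$|\mathbf z|\ge(1-2\epsilon)(1-\epsilon)nr^3,$$

which exceeds $\gamma D$ for small $\epsilon$. ∎

### D. Proof of Theorem 3(ii)

We may take $\gamma$ rational. Put $\theta=1/(2\gamma)$, so that $\alpha(1-\theta/2)<1$. Define

$$m=\lceil\log_rn\rceil,\quad k=3(m+1)r^2,\quad Q=r^k,\quad q=Q^2/r,\quad q'=Q/r^m,\quad M=2kQ^2.$$

These are integers bounded by a polynomial in $n$. Build the following undirected graph.

- Each $x\in L$ has a clique $A_x$ of $M$ nodes.
- Each $y\in R$ has a *chain* of layers $Y_{y,0},\dots,Y_{y,k}$. The first $k$ layers have $M$ nodes each, and consecutive ones are joined by a connected $q$-regular bipartite graph, such as a circulant. The last layer consists of $qM$ leaves, with $q$ attached to each node of $Y_{y,k-1}$. Thus each of the $k$ links of a chain is biregular and has $qM$ edges.
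- For each edge $xy$ of $H$, a $q'$-regular bipartite graph joins $A_x$ to $Y_{y,0}$.
- At most $2n$ further edges make the graph connected.

The cost of an edge $\{i,j\}$, meaning its two terms in (2), is nonnegative and satisfies

$$\frac{z_j}{z_i}-1\ \le\ \frac{z_j}{z_i}+\frac{z_i}{z_j}-z_i-z_j\ \le\ \max\Big\{\frac{z_j}{z_i},\frac{z_i}{z_j}\Big\}+1. \tag{7}$$

*Case (Y).* Give value $1$ to $A_x$ for $x\in P$, and value $1/Q$ to the other cliques. Give value $r^{-a}/Q$ to $Y_{y,a}$ for $y\in P'$, and value $1/Q^2$ to all layers of the other chains. The costs are as follows.

- A clique costs $0$ if $x\in P$, and at most $M^2$ otherwise.
- A chain costs at most $kqM(r+1)=(1+\epsilon)M^2/2$ if $y\in P'$, and at most $2kqM=\epsilon M^2$ otherwise.
- At most $n^2q'M\le nQM$ edges join cliques to chains. Since $\Gamma(P)\subseteq P'$, each has ratio at most $Q$. Together they cost at most $2nQ^2M\le\epsilon nM^2$.
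- The further edges cost at most $4nQ^2\le\epsilon nM^2$.

The cliques of $P$ contribute at most $(\theta+\epsilon)nM$ to the damage. The leaves contribute $\epsilon nM$, and all remaining nodes contribute at most $(k+1)nM/Q\le\epsilon nM$. Hence

$$I(\mathbf z)\le C:=(1-\theta/2+6\epsilon)nM^2,\qquad|\mathbf z|\le D:=(\theta+3\epsilon)nM. \tag{8}$$

This calculation is valid for any $\theta\in[0,1]$.

*Case (N).* Let $|\mathbf z|\le\gamma D=(1/2+3\gamma\epsilon)nM$, which is at most $nM$ for small $\epsilon$. We show that $I(\mathbf z)\ge(1-O(\gamma\epsilon))nM^2$. This exceeds $\alpha C$ for small $\epsilon$, and so completes the proof. We may assume that $I(\mathbf z)\le nM^2$.

Let $\bar z_x$ and $g_x$ be the arithmetic and geometric means of $\mathbf z$ on $A_x$. The edges of $A_x$ cost

$$\Big(\sum_{i\in A_x}z_i\Big)\Big(\sum_{i\in A_x}\frac1{z_i}\Big)-M-M(M-1)\bar z_x\ \ge\ M^2\frac{\bar z_x}{g_x}-M-M(M-1)\bar z_x.$$

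The right side is at least $M(M-1)(1-\bar z_x)$. It is also at least $M^2(\bar z_x/g_x-1)$, so $g_x\ge\bar z_x/(n+1)$.

Put $P=\{x:\bar z_x\ge\epsilon\}$. If $|P|<\epsilon n$, the cliques alone cost at least $(1-2\epsilon)nM(M-1)$, and we are done. Otherwise $|\Gamma(P)|\ge(1-\epsilon)n$.

Fix $y\in\Gamma(P)$ and a neighbor $x\in P$. Let $h_a$ be the geometric mean of $\mathbf z$ on $Y_{y,a}$. Apply (7) and the arithmetic–geometric mean inequality to each biregular link, and then apply the latter inequality across the links. The link from $A_x$ to $Y_{y,0}$ and the chain of $y$ together cost at least

$$q'M\frac{g_x}{h_0}+qM\sum_{a=0}^{k-1}\frac{h_a}{h_{a+1}}-(k+1)qM\ \ge\ (k+1)M\bigg[\Big(\frac{q'q^kg_x}{h_k}\Big)^{\frac1{k+1}}-q\bigg]. \tag{9}$$

Now $g_x\ge\epsilon/(n+1)\ge r^{-m-2}$ and $h_k\le|\mathbf z|/(qM)\le r^m/q$. Therefore

$$\frac{q'q^kg_x}{h_k}\ge(qr)^{k+1}r^{-3(m+1)}=Q^{2(k+1)}r^{-k/r^2}.$$

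Since $r^{-1/r^2}\ge1-\epsilon$ and $q=\epsilon Q^2$, the bound (9) is at least

$$kMQ^2(1-2\epsilon)=(1-2\epsilon)M^2/2.$$

The edge sets used for different $y$ are disjoint, and they contain no clique edges. The average of the $\bar z_x$ is at most $1/2+3\gamma\epsilon$. Adding the costs of the cliques gives

$$\frac{I(\mathbf z)}{nM^2}\ge\Big(1-\frac1M\Big)\Big(\frac12-3\gamma\epsilon\Big)+\frac{(1-\epsilon)(1-2\epsilon)}2=1-O(\gamma\epsilon).\qquad\blacksquare$$

### E. Proof of Theorem 4

Independent Set is NP-hard on cubic graphs [18]. Taking complements, it is NP-hard to decide whether a connected $d$-regular graph $H$ on $n$ vertices has a clique of size $t$. We may assume that $n$ is large. For $\boldsymbol\xi\in[0,1]^n$, put

$$F(\boldsymbol\xi)=\sum_{xy\in E(H)}\sqrt{\xi_x+\xi_y},\qquad F_0=dt-(2-\sqrt2)\binom t2.$$

At the indicator of a $t$-set containing $e$ edges, $F=dt-(2-\sqrt2)e$. The function $F$ is concave and nondecreasing, and the polytope $\{\boldsymbol\xi\in[0,1]^n:|\boldsymbol\xi|=t\}$ has integral vertices. So if $H$ has no $t$-clique, then

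$$F(\boldsymbol\xi)\ge F_0+1/2\quad\text{whenever }|\boldsymbol\xi|\ge t. \tag{10}$$

Let $M=n^{32}$. Replace each vertex $x$ by a clique $A_x$ of $M+1$ nodes, one of which is its *port*. Replace each edge $xy$ by a new *middle node* adjacent to the two ports.

Given $\mathbf z$, let $\xi_x$ be the value at the port of $A_x$, and let $\bar z_x$ be the mean on $A_x$. The edges of $A_x$ cost $E_x+M(M+1)(1-\bar z_x)$, where

$$E_x=\sum_{\{i,j\}\subseteq A_x}\frac{(z_i-z_j)^2}{z_iz_j}\ge(M+1)(\xi_x-\bar z_x)^2.$$

For a middle node of value $s$, the cost of its two edges plus $Ms$ is at least

$$(\xi_x+\xi_y)/s-2+Ms\ge2\sqrt{M(\xi_x+\xi_y)}-2.$$

Thus

$$I(\mathbf z)+M|\mathbf z|\ge nM(M+1)+\sum_xE_x+2\sqrt M\,F(\boldsymbol\xi)-n^2. \tag{11}$$

Suppose that $H$ has a $t$-clique. Give value $1$ to the corresponding sets $A_x$ and value $M^{-1/2}$ to the others. Give each middle node the value $\sqrt{(\xi_x+\xi_y)/M}$. Then $E_x=0$ and $F(\boldsymbol\xi)\le F_0+n^2M^{-1/4}$. The two edges of a middle node cost at most $\sqrt{M(\xi_x+\xi_y)}+3$.

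By regularity, the numbers of edges of $H$ with two, one or no endpoints in a $t$-clique depend only on $n,d,t$. If one of these numbers is negative, we reject the instance at once. Otherwise, the cost $C_0$ and damage $D_0$ of the above assignment can be computed without knowing whether the clique exists. Choose rationals $C\in[C_0,C_0+1]$ and $D\in[D_0,D_0+1/M]$. Then $(C,D)$ is achievable if the clique exists, and in either case

$$C+MD\le nM(M+1)+2\sqrt M\,(F_0+o(1)),\qquad C\le(n-t)M(M+1)+O(n^2\sqrt M). \tag{12}$$

Conversely, suppose that $I(\mathbf z)\le C$ and $|\mathbf z|\le D$. By (11) and the first bound in (12), we have $F(\boldsymbol\xi)\le F_0+o(1)$ and $E_x=O(n^2\sqrt M)$. Hence $|\xi_x-\bar z_x|=O(nM^{-1/4})$.

The second bound in (12) gives $\sum_x\bar z_x\ge t-O(n^2M^{-3/2})$, so $|\boldsymbol\xi|\ge t-O(n^2M^{-1/4})$. Raising entries of $\boldsymbol\xi$ until their sum is at least $t$ increases $F$ by $O(n^3M^{-1/8})=o(1)$. By (10), $H$ has a $t$-clique. ∎
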